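# The Limit Posterior, the Constant Term of the Stochastic Complexity and the Singular Fluctuation for Layered Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic complexity of a non-regular learning model has the form $\lambda\log n-(\ell-1)\log\log n+O(1)$. For the three layered tanh network with one input unit, $\lambda$ and $\ell$ are known. They do not determine the bounded term, the posterior distribution or the training error. In this paper we determine all of these, for any numbers of hidden and output units, any true network and any temperature. For $p$ hidden units, one output and the true function zero, the network behaves like a linear regression with $\lfloor\sqrt p\rfloor$ coefficients under a flat prior and at most one more under a power law prior. The limit law of the stochastic complexity and the singular fluctuation $\nu$ are then given by a confluent hypergeometric function, and $\nu=\lambda$ holds exactly when $p$ is a perfect square.

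**Key Words**

Stochastic complexity, singular fluctuation, layered neural networks, Bayesian estimate, Vandermonde matrix type singularities

## 1 Introduction

When a layered neural network has more hidden units than the true function requires, its Fisher matrix degenerates and the Laplace approximation fails. Watanabe [1, 2] used resolution of singularities to show that the stochastic complexity of $n$ samples satisfies

$$F_n=\lambda\log n-(\ell-1)\log\log n+O_P(1),$$

where $-\lambda$ is the maximum pole of a zeta function and $\ell$ is its order. He also showed that the remainder converges in law, and introduced a further invariant, the singular fluctuation $\nu$ [2, 3, 4]. At inverse temperature $\beta$, the generalization and training errors satisfy

$$nE[G_n]\to\frac{\lambda-\nu}{\beta}+\nu,\qquad nE[T_n]\to\frac{\lambda-\nu}{\beta}-\nu .$$

Thus $\lambda$ alone gives only the generalization error at $\beta=1$. The general theory expresses $\nu$ and the limit law by integrals on a resolution space, which are not known from the location of the poles.

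For the three layered network, upper bounds of $\lambda$ were given in [5]. Aoyagi and Watanabe [6] treated one input, one output, $p$ hidden units and the true function zero. With $i=\lfloor\sqrt p\rfloor$, they proved

$$\lambda=\frac{p+i^2+i}{4i+2},\qquad \ell=\begin{cases}2,&p=i^2,\\1,&p>i^2.\end{cases}\tag{1}$$

Aoyagi [7] extended this to several outputs and any true network. Results for several inputs are in [8, 9, 10]. These results concern the exponents. The explicit results beyond the exponents that we know of cover models with one hidden unit [11], quasi-regular models, where $\nu=\lambda$ [12], and normal mixtures with two components [13].

In this paper we compute the limit of the prior itself, viewed in function space at the scale $n^{-1/2}$. We do so for every one-input network and every true function it can realize. This gives the leading Laurent coefficient of the zeta function, the limit posterior, the limit laws of $F_n,G_n,T_n$, and $\nu$.

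In the setting of (1), take $\beta=1$ and put $\delta=(p-i^2)/(2i+1)$ and $\Phi(s)={}_1F_1(\delta/2;1/2;s)$. Our result then reads

$$F_n-\lambda\log n+(\ell-1)\log\log n\ \longrightarrow\ -\log C_\psi-X-\log\Phi(S),\qquad \nu=\frac i2+E\Big[\frac{S\,\Phi'(S)}{\Phi(S)}\Big].$$

Here $2X\sim\chi^2_i$ and $2S\sim\chi^2_1$ are independent. The prior and the input distribution enter only through the explicit constant $C_\psi$. One application is the asymptotic null distribution of the Bayes factor of the network against pure noise. Another is a set of exact values against which MCMC estimates of $\nu$ can be checked.

The proof uses no resolution of singularities. The reduction to moments of clusters of units follows [6, 7], and integrating the output weights at a fixed scale of the input weights goes back to [5]. The new step is an integrable majorant, built from the classical Leja ordering [14], which lets us pass to the limit under the integral sign.

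Section 2 fixes the framework and section 3 constructs the majorant. The Main Theorem is stated and proved in section 4.

## 2 Bayesian learning theory

Let $q$ be a probability measure with infinite support in a compact interval $I$, and let $\|\cdot\|$ be the norm of $L^2(q;\mathbb R^M)$. The samples are

$$y_s=f_0(x_s)+\eta_s,\qquad x_s\sim q,\quad \eta_s\sim N(0,I_M),\quad s=1,\dots,n,$$

with all $x_s,\eta_s$ independent. The model $p(y|x,w)$ is $N(f_w(x),I_M)$, the true density is $p_0(y|x)$, and the prior density is $\psi$. Put

$$K(w)=\tfrac12\|f_w-f_0\|^2,\qquad K_n(w)=\frac1n\sum_{s=1}^n\log\frac{p_0(y_s|x_s)}{p(y_s|x_s,w)} .$$

Fix $\beta>0$. The zeta function and the stochastic complexity are

$$J(z)=\int K(w)^z\psi(w)\,dw,\qquad F_n=-\log\int e^{-n\beta K_n(w)}\psi(w)\,dw .$$

Write $\langle\cdot\rangle$ for the average over the posterior, which is proportional to $e^{-n\beta K_n}\psi$. The generalization error, training error and functional variance are

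$$G_n=E_{x,y}\log\frac{p_0(y|x)}{\langle p(y|x,w)\rangle},\qquad T_n=\frac1n\sum_s\log\frac{p_0(y_s|x_s)}{\langle p(y_s|x_s,w)\rangle},\qquad V_n=\sum_s\operatorname{Var}\log p(y_s|x_s,w),$$

where $\operatorname{Var}$ is the posterior variance. The singular fluctuation is $\nu=\lim\frac\beta2E[V_n]$.

We regard functions as elements of the Sobolev space $\mathcal H=H^1(I;\mathbb R^M)$. Let $\xi$ be the centered Gaussian element of $\mathcal H^*$ with $E[\xi(h)^2]=\|h\|^2$. The letter $C$ denotes constants which may depend on the model, but not on $n$ or on the small parameter $\varepsilon$.

## 3 Volume estimates for Vandermonde matrix type singularities

Fix a *type* $Q\in\{1,2\}$ and an integer $m\ge1$. For $a\in(\mathbb R^M)^m$ and $z\in\mathbb R^m$, put

$$d_j=1+Q(j-1),\qquad D_j=d_1+\dots+d_j,\qquad v_j(a,z)=\sum_{k=1}^m a_kz_k^{d_j}\quad(j\ge1),$$

with $D_0=0$. Define

$$i=\max\{j:MD_j\le m\},\qquad \delta=\frac{m-MD_i}{d_{i+1}}\in[0,M),\qquad \kappa_Q(m)=Mi+\delta,\tag{2}$$

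and $\kappa_Q(0)=0$. The function $\kappa_Q$ has slope $1/d_{j+1}$ on $[MD_j,MD_{j+1}]$. Hence it is concave and subadditive, and $\kappa_2\le\kappa_1$.

Call $z$ *generic* if the $z_k^Q$ are nonzero and distinct. We relabel the coordinates of a generic $z$ in Leja order. Given $z_1,\dots,z_{j-1}$, put

$$N_j(y)=y\prod_{k<j}(y^Q-z_k^Q),$$

and let $z_j$ be the first coordinate that maximizes $|N_j|$. Set

$$R_j(z)=|N_j(z_j)|,\qquad H_j=(R_1\cdots R_j)^{-M},\qquad B_\varepsilon(z)=\min_{0\le j\le m}\varepsilon^{Mj}H_j(z),$$

with $H_0=1$. The function $R_j$ is homogeneous of degree $d_j$.

**Lemma 1** Fix $A>0$, and let $z$ be generic. The set

$$\{a:\ |a_k|\le A,\ |v_j(a,z)|\le A\varepsilon\ \ (1\le j,k\le m)\}$$

has volume at most $CB_\varepsilon(z)$. If we add the condition $|\sum_ka_k-a^*|\le A\varepsilon$ for a fixed $a^*\ne0$, the volume is at most $C\varepsilon^MB_\varepsilon(z)$.

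**Proof** By the Vandermonde formula, $|\det(z_k^{d_l})_{k,l\le j}|=R_1\cdots R_j$. Changing the variables $a_1,\dots,a_j$ to $v_1,\dots,v_j$ gives the first bound.

Let $V$ be the second volume. For $|\tilde a-a^*|\le|a^*|/2$, the matrix $I_M+(\tilde a-a^*)a^{*\top}/|a^*|^2$ sends $a^*$ to $\tilde a$. Its norm is at most $2$ and its determinant is at least $1/2$. Applying it to every $a_k$, we get

$$V\le2^m\operatorname{vol}\Big\{|a_k|\le2A,\ |v_j|\le2A\varepsilon,\ \Big|\sum_k a_k-\tilde a\Big|\le2A\varepsilon\Big\}.$$

Integrate over $\tilde a$ and use the first bound. Q.E.D.

**Lemma 2**

(a) If $\delta>0$, then $H_i\min(1,R_{i+1}^{-M})$ is integrable on $\mathbb R^m$.

(b) If $\delta=0$, then $H_i$ is integrable on the unit sphere.

**Proof** In (a) we have $m\ge i+1$. It suffices to show that $H_i$ is integrable on $\{R_{i+1}\le1\}$. Indeed, by homogeneity its integral over $\{R_{i+1}\le t\}$ is then $Ct^\delta$, and $\delta<M$. In (b) it suffices to integrate over $\{1/2<R_1\le1\}$. There are finitely many orders, so we may assume that the coordinates are in Leja order.

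The polynomial $N_j$ is monic of degree $d_j$. So a point with $|N_j(y)|\le t^{d_j}$ lies within $t$ of a root, and

$$\operatorname{vol}\{y:|N_j(y)|\le t^{d_j}\}\le Ct .\tag{3}$$

The $Q+1$ roots of $N_2$ are at least $R_1$ apart. Hence

$$\operatorname{vol}\{y:|N_2(y)|\le t^{d_2}\}\le Ct\min\{1,(t/R_1)^Q\}\le Ct\,(t/R_1)^{1/2}.\tag{4}$$

Divide the region into cells $s_j/2<R_j^{1/d_j}\le s_j$ $(j\le i)$, with $s_j\in2^{\mathbb Z}$. Put $s=\min(1,s_1,\dots,s_i)$. In (b) we have $s_1=1$.

Suppose $i\ge2$. Every coordinate satisfies $|N_j(z_k)|\le R_j$ for every $j$. So, given $z_1,\dots,z_i$, each later coordinate lies in a set of length at most $Cs$. Next integrate $z_i,\dots,z_1$ in turn, using (4) for $z_2$ and (3) for the others. The cell has volume at most

$$Cs^{m-i}s_1\cdots s_i\,(s_2/s_1)^{1/2}.$$

The integral of $H_i$ over the cell is therefore at most

$$Cs^{m-MD_i}\prod_{j\le i}(s/s_j)^{\alpha_j},$$

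where $\alpha_1=M-\frac12$, $\alpha_2=Md_2-\frac32$ and $\alpha_j=Md_j-1$ for $j\ge3$. All $\alpha_j$ are positive. Sum first over $s_j\ge s$ and then over dyadic $s\le1$. The last sum converges in (a) because $m>MD_i$, and in (b) because of the factor $(s/s_1)^{\alpha_1}=s^{\alpha_1}$.

The cases $i=0$ in (a) and $i=1$ in (b) are immediate. For $i=1$ in (a), a cell with $s_1\le1$ contributes at most $Cs_1^{m-M}$. A cell with $s_1>1$ contributes at most $Cs_1^{1/2-M}$, by (3) and (4) with $t=1$. Both series converge. Q.E.D.

We record the form in which Lemma 2 will be used. Let $\varepsilon\le1/2$ and $|z|<1$. If $\delta>0$, substitute $z=\varepsilon^{1/d_{i+1}}z'$. The terms $j=i,i+1$ of $B_\varepsilon$ give

$$B_\varepsilon(z)\,dz\le\varepsilon^{\kappa_Q(m)}H_i(z')\min\{1,R_{i+1}(z')^{-M}\}\,dz'.\tag{5}$$

If $\delta=0$, substitute $z=\varepsilon^\tau z'$ with $\tau>0$ and $|z'|=1$, and write $d\omega$ for surface measure. The terms $j=i,i-1,i+1$ give

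$$B_\varepsilon(z)\,dz\le C\varepsilon^{\kappa_Q(m)}\log\frac1\varepsilon\cdot H_i(z')\min\Big\{1,\ \varepsilon^{M(d_i\tau-1)},\ \frac{\varepsilon^{M(1-d_{i+1}\tau)}}{R_{i+1}(z')^M}\Big\}\,d\tau\,d\omega(z').\tag{6}$$

The third entry is absent if $m=i$, which happens only for $m=M=1$. Put

$$\Lambda=(0,1)\ \text{ if } m=M=1,\qquad \Lambda=(1/d_{i+1},\,1/d_i)\ \text{ otherwise.}$$

The function $H_i\min\{\cdots\}$ in (6) has an integrable majorant independent of $\varepsilon$, and it tends to zero for $\tau\notin\overline\Lambda$. In particular,

$$\int_{|z|<1}B_\varepsilon\,dz\le\begin{cases}C\varepsilon^{\kappa_Q(m)},&\delta>0,\\ C\varepsilon^{\kappa_Q(m)}\log(1/\varepsilon),&\delta=0.\end{cases}\tag{7}$$

## 4 The limit posterior and the learning curves of a three layered neural network

Consider the network with one input unit, $p\ge1$ hidden units and $M$ output units, and a true network with $0\le r\le p$ hidden units:

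$$f_w(x)=\sum_{k=1}^pa_k\tanh(b_kx),\qquad f_0(x)=\sum_{l=1}^ra_l^*\tanh(b_l^*x).$$

Here $a_k,a_l^*\in\mathbb R^M$, $a_l^*\ne0$ and $0<b_1^*<\dots<b_r^*$. Every realizable function has this form. Put $b_0^*=0$.

Assume that $\psi$ is continuous with compact support. Assume also that $\psi(w)>0$ whenever the first $r$ units are the true ones and the others have $a_k=0$ and $b_k\in\{b_0^*,\dots,b_r^*\}$. For $r=0$ this is the condition $\psi(0)>0$ of [6].

The function $f_w$ is unchanged by permutations of the units and by the sign changes $(a_k,b_k)\mapsto(-a_k,-b_k)$. We may therefore replace $\psi$ by its average over these symmetries.

**Allocations.** An *allocation* is $\mathbf m=(m_0,\dots,m_r)$ with $m_0\ge0$, $m_l\ge1$ for $l\ge1$, and $\sum m_l=p$. It describes the point $b^{\mathbf m}$ at which $m_l$ input weights equal $b_l^*$. We call these units cluster $l$. An empty cluster $0$ is ignored.

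Cluster $0$ has type $Q=2$ and the others have type $Q=1$. Define $(i_l,\delta_l)$ by (2), except that $(i_l,\delta_l)=(0,1)$ whenever $l\ge1$ and $m_l=1$. A cluster is *critical* if $\delta_l=0$. Put

$$2\lambda(\mathbf m)=\kappa_2(m_0)+\sum_{l=1}^r\big(M+\kappa_1(m_l)\big),\qquad \ell(\mathbf m)=1+\#\{\text{critical clusters}\}.$$

Let $\lambda$ be the minimum of $\lambda(\mathbf m)$, and let $\ell$ be the largest $\ell(\mathbf m)$ among the minimizers. An allocation attaining both is *optimal*.

**The limit measure.** In cluster $l$ we use the moments $v_j$ of its type. For $l\ge1$ we add $d_0=0$ and $v_0=\sum_ka_k-a_l^*$. Put

$$e_{l,j}(x)=\frac1{d_j!}\,\partial_b^{d_j}\tanh(bx)\Big|_{b=b_l^*},\qquad \mathcal J_0=\{1,\dots,i_0\},\qquad \mathcal J_l=\{0,\dots,i_l\}\ \ (l\ge1).$$

Since $\#\mathcal J_l\le m_l$, the affine map $a\mapsto(v_j(a,z))_{j\in\mathcal J_l}$ is onto for generic $z$. Let $\sigma_z$ be Lebesgue measure on its zero set, divided by its Jacobian

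$$\det\Big(\sum_kz_k^{d_j+d_{j'}}\Big)_{j,j'\in\mathcal J_l}^{M/2}.$$

Define a measure $\rho_l$ on the pairs $(a,z)$ and a function $\theta_l$ by

$$\begin{aligned}
d\rho_l&=\sigma_z(da)\,dz,&\theta_l&=v_{i_l+1}(a,z)\,e_{l,i_l+1}&&\text{(not critical)},\\
d\rho_l&=\tfrac12|\Lambda|\,\sigma_z(da)\,d\omega(z),&\theta_l&=0&&\text{(critical)}.
\end{aligned}$$

The measure $\Pi$ on $\mathcal H$ is defined by

$$\int\varphi\,d\Pi=\sum_{\mathbf m\text{ optimal}}\frac{2^{p-m_0}\,p!}{m_0!\cdots m_r!}\int\varphi\Big(\sum_l\Big[\theta_l+\sum_{j\in\mathcal J_l}u_{l,j}e_{l,j}\Big]\Big)\,\psi(a,b^{\mathbf m})\,du\prod_ld\rho_l,\tag{8}$$

where each $u_{l,j}$ runs over $\mathbb R^M$. It is carried by a finite dimensional subspace. Finally, let $\Pi_n$ be the image of $n^\lambda(\log n)^{1-\ell}\psi(w)\,dw$ under $w\mapsto h=\sqrt n(f_w-f_0)$.

**Main Theorem**

**(A)** The measure $\Pi$ is nonzero, finite on bounded sets and homogeneous of degree $2\lambda$. For every bounded continuous $\varphi$ on $\mathcal H$ with bounded support,

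$$\int\varphi\,d\Pi_n\to\int\varphi\,d\Pi .$$

With $C_\psi=\int e^{-\|h\|^2/2}d\Pi$, we have

$$J(z)\sim\frac{(\ell-1)!\,C_\psi}{\Gamma(\lambda)}\,(z+\lambda)^{-\ell}\qquad(z\downarrow-\lambda).$$

**(B)** The posterior distribution of $\sqrt n(f_w-f_0)$ converges in law, for the weak topology, to

$$P_\xi(dh)=\frac{e^{\beta\xi(h)-\beta\|h\|^2/2}\,\Pi(dh)}{Z(\xi)},$$

where $Z(\xi)$ is the normalizing constant. Let $\bar h$ be the mean of $P_\xi$. Then, jointly in law and with all moments,

$$F_n-\lambda\log n+(\ell-1)\log\log n\to-\log Z(\xi),$$

$$nG_n\to\tfrac12\|\bar h\|^2,\qquad nT_n\to\tfrac12\|\bar h\|^2-\xi(\bar h),\qquad V_n\to\int\|h-\bar h\|^2dP_\xi .$$

Moreover $\nu=\frac12E[\xi(\bar h)]$.

**(C)** Suppose that one of the following holds:

- $M=1$, and either $r=0$ or $p-r\ge10$;
- $r=0$, and $\psi(a,0)$ is invariant when one orthogonal matrix is applied to all the $a_k$.

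Put

$$i=\Big\lfloor\sqrt{\tfrac{p-r}M}\Big\rfloor,\qquad \delta=\frac{p-r-Mi^2}{2i+1},\qquad d=(M+1)r+Mi,$$

so that $\lambda=(d+\delta)/2$. Let $\Phi(s)={}_1F_1(\delta/2;M/2;s)$ and $L=\Phi'/\Phi$. Let $2X\sim\chi_d^2$ and $2S\sim\chi_M^2$ be independent. Then the limits in (B) are given by

$$Z(\xi)=C_\psi\,\beta^{-\lambda}e^{\beta X}\Phi(\beta S),$$

$$nG_n\to X+SL(\beta S)^2,\qquad nT_n\to-X+SL(\beta S)^2-2SL(\beta S),$$

$$\nu=\frac d2+E\big[S\,L(\beta S)\big].$$

If $\delta=0$, the limit posterior is Gaussian and $\nu=\lambda$ for every $\beta$. If $\delta>0$, then $\nu$ increases strictly from $\lambda$ to $(d+M)/2$ as $\beta$ runs over $(0,\infty)$, and $0<\nu-\lambda<M/8$ at $\beta=1$.

**(D)** Let $r=0$, with $\psi$ not necessarily invariant, and take $i,\delta$ as in (C). Let $\gamma_j$ be the $L^2(q)$ distance from $e_{0,j}$ to the span of $e_{0,1},\dots,e_{0,j-1}$. Then

$$C_\psi=\frac{c\,(2\pi)^{Mi/2}}{(\gamma_1\cdots\gamma_i)^M}\int_{|z|=1}\int\frac{\psi(a,0)}{|v_{i+1}(a,z)|^{\delta}}\,\sigma_z(da)\,d\omega(z).$$

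If $\delta>0$, then $c=2^{\delta/2}\Gamma(\delta/2)/\big((4i+2)\gamma_{i+1}^\delta\big)$. If $\delta=0$, the denominator in the integral is $1$ and $c=1/(4i^2-1)$, except that $c=1/2$ for $p=M=1$.

For $M=1$ and $r=0$, statement (A) contains (1). The proof has three parts. The first finds the limit of the prior, the second passes to the posterior, and the third evaluates the integrals.

### Proof of Main Theorem: Part 1

Put $\varepsilon=n^{-1/2}$. In this part $n$ may be real.

#### 4.1 Step 1: Local form of the Kullback distance

Fix $b^0\in\mathbb R^p$. After sign changes, its coordinates are nonnegative. For each value $c$ among $b_1^0,\dots,b_p^0,b_1^*,\dots,b_r^*$, form the cluster of units with $b_k^0=c$, and put $z_k=b_k-c$.

Define its moments $v_{c,j}$ and functions $e_{c,j}$ as above, with type $2$ if $c=0$ and type $1$ otherwise. If $c>0$ is not a true input weight, put $v_{c,0}=\sum_ka_k$. Taylor expansion gives, for $b$ near $b^0$,

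$$f_w-f_0=\sum_{c,j}v_{c,j}\,e_{c,j}\quad\text{in }\mathcal H,\qquad \|e_{c,j}\|_{H^1}\le C^{j+1}.\tag{9}$$

**Lemma 3** For $b$ in a neighborhood of $b^0$ and all $a$, the three quantities

$$\|f_w-f_0\|,\qquad \|f_w-f_0\|_{\mathcal H},\qquad \max_{c,\ j\le p}|v_{c,j}|$$

are comparable up to constant factors.

**Proof** We first show that the $e_{c,j}$ are linearly independent in $L^2(q)$. A finite relation holds on the infinite compact set $\operatorname{supp}q$, and hence as an identity of meromorphic functions. Take the largest $c>0$ occurring in it. At $x=\pi\sqrt{-1}/(2c)$, the function $e_{c,j}$ has a pole of exact order $j+1$, while the functions with smaller $c$ are holomorphic. So no $c>0$ occurs. The $e_{0,j}$ are nonzero multiples of $x^{2j-1}$, so the relation is trivial.

In a cluster of $m\le p$ units we have $v_{c,j}=\sum_k(a_kz_k)(z_k^Q)^{j-1}$ for $j\ge1$. Reducing $Y^{j-1}$ modulo $\prod_k(Y-z_k^Q)$ gives

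$$|v_{c,j}|\le C^j|z|^{j-p}\max_{1\le j'\le p}|v_{c,j'}|\qquad(j>p,\ |z|\le1).$$

Thus the terms of (9) with $j>p$ have total norm $O(|b-b^0|)\max_{c,j\le p}|v_{c,j}|$. By linear independence, the sum of the other terms is comparable to this maximum in both norms. Q.E.D.

Take a cube containing the finite set $\mathcal B=\{0,\pm b_1^*,\dots,\pm b_r^*\}^p$ and the $b$-projection of $\operatorname{supp}\psi$. Cover it by finitely many small neighborhoods as in Lemma 3, each containing no point of $\mathcal B$ except possibly its center. Take a subordinate continuous partition of unity. The member centered at a point of $\mathcal B$ equals $1$ at that point.

In each neighborhood, boundedness of $h=(f_w-f_0)/\varepsilon$ forces $|v_{c,j}|\le A\varepsilon$ for $j\le p$, with a fixed $A$. If the cluster at some $b_l^*$ with $l\ge1$ is empty, then its moment $v_0$ equals $-a_l^*$. Such a neighborhood contributes nothing for small $\varepsilon$.

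#### 4.2 Step 2: The limit at an allocation

Let $b^0=b^{\mathbf m}$. In each cluster write $z=tz'$. If the cluster is not critical, take $t=\varepsilon^{1/d_{i_l+1}}$. If it is critical, take $t=\varepsilon^\tau$ and $|z'|=1$. Consider the contribution of this neighborhood to

$$\varepsilon^{-2\lambda(\mathbf m)}\big(2\log(1/\varepsilon)\big)^{1-\ell(\mathbf m)}\int\varphi\big((f_w-f_0)/\varepsilon\big)\,\psi(w)\,dw,\tag{10}$$

and integrate over $a$ first.

*Domination.* By Lemma 1, the inner integral is at most a constant times a product over the clusters. The factor is $B_\varepsilon(z)$ for $l=0$ and $\varepsilon^MB_\varepsilon(z)$ for $l\ge1$. For $l\ge1$ and $m_l=1$ we use instead the factor $\varepsilon^M1_{\{|z|\le C\varepsilon\}}$, which follows from $|a-a_l^*|\le A\varepsilon$ and $|az|\le A\varepsilon$.

By (5), (6) and Lemma 2, the normalized inner integral has an integrable majorant in the variables $z',\tau$, independent of $\varepsilon$. It tends to zero if $\tau\notin\overline\Lambda$ in some critical cluster.

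*Pointwise limit.* Fix generic $z'$ in each cluster and $\tau\in\Lambda$ in each critical cluster. Put $u_{l,j}=v_j(a,z)/\varepsilon$ for $j\in\mathcal J_l$, so that

$$v_j(a,z')=\varepsilon t^{-d_j}u_{l,j}.$$

Let $a'$ be the orthogonal projection of $a$ on the zero set of these moments. Then

$$da=\prod_{j\in\mathcal J_l}(\varepsilon t^{-d_j})^M\ du\ \sigma_{z'}(da').$$

These factors and the Jacobians of $z=tz'$ cancel the normalization in (10), leaving a factor $1/2$ for each critical cluster.

On the support of the integrand, $u$ and $a'$ stay in bounded sets. Since $\varepsilon t^{-d_j}\to0$ for $j\in\mathcal J_l$, we have $a\to a'$. Also $b\to b^{\mathbf m}$. The remaining part of (9) in cluster $l$, divided by $\varepsilon$, is

$$\sum_{j>i_l}\varepsilon^{-1}t^{d_j}v_j(a,z')\,e_{l,j}.$$

It tends to $\theta_l(a',z')$, because $t^{d_{i_l+1}}/\varepsilon$ equals $1$ in a non-critical cluster and tends to $0$ in a critical one. The only exception to the last assertion is $l=0$, $m_0=M=1$. There $v_j(a,z)=z^{2j-2}\varepsilon u_{0,1}$, so the sum again tends to $0$.

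We apply dominated convergence, first in $(u,a')$ and then in $(z',\tau)$. Each integration over $\tau$ gives $|\Lambda|$. Hence the contribution to (10) converges to the integral belonging to $\mathbf m$ in (8), and that integral is finite. The coefficient in (8) counts the points of $\mathcal B$ equivalent to $b^{\mathbf m}$.

#### 4.3 Step 3: The other points

In the remaining neighborhoods there is a cluster of $m\ge1$ units at some $c>0$ which is not a true input weight. Its moments about the first unit,

$$\sum_{k\ge2}a_k(z_k-z_1)^j\qquad(1\le j\le m),$$

are $O(\varepsilon)$ by the binomial formula. Given $a_2,\dots,a_m$, the weight $a_1$ lies in a ball of radius $A\varepsilon$. By Lemma 1 and (7), the admissible parameters of this cluster have volume

$$O\big(\varepsilon^{M+\kappa_1(m-1)}\log(1/\varepsilon)\big),$$

and the logarithm is absent for $m=1$.

Suppose that the cluster at $0$ has $m_0$ units, and move these $m$ units to it. We have

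$$\kappa_2(m_0+m-1)\le\kappa_2(m_0)+\kappa_1(m-1).$$

Also $\kappa_2(m_0+m)-\kappa_2(m_0+m-1)<M$, unless $M=m=1$ and $m_0=0$. So the move strictly lowers the exponent of $\varepsilon$ in our bound, apart from that one case. In that case it replaces $\varepsilon$ by $\varepsilon\log(1/\varepsilon)$.

After moving all such clusters we reach an allocation $\mathbf m$. The original volume is therefore $o\big(\varepsilon^{2\lambda(\mathbf m)}\log^{\ell(\mathbf m)-1}(1/\varepsilon)\big)$, which is negligible. Together with Step 2 this proves $\int\varphi\,d\Pi_n\to\int\varphi\,d\Pi$.

The same bounds show that $\{\|f_w-f_0\|\le\varepsilon\}$ has prior mass at most $C\varepsilon^{2\lambda}\log^{\ell-1}(e+1/\varepsilon)$ for all $\varepsilon>0$. Hence

$$\Pi_n\{\|h\|\le R\}\le CR^{2\lambda}\qquad(R\ge1,\ n\ge3).\tag{11}$$

Homogeneity of $\Pi$ follows by scaling $u$ and the non-critical $z$ in (8).

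We check that $\Pi\ne0$. In cluster $0$, the point $a=0$ lies in the support of every $\sigma_z$. In a cluster $l\ge1$, take distinct $z_k$ with $z_1=0$. The moment map is onto there, and $(a_l^*,0,\dots,0)$ lies in its zero set. So the zero sets for all nearby $z$ meet any given neighborhood of this point. The positivity assumption on $\psi$ now gives $\Pi\ne0$.

By (11) and the convergence of $\Pi_n$,

$$\int e^{-nK}\psi\,dw\sim C_\psi\,n^{-\lambda}(\log n)^{\ell-1}.$$

Insert this into $\Gamma(s)J(-s)=\int_0^\infty n^{s-1}\int e^{-nK}\psi\,dw\,dn$ and let $s\uparrow\lambda$. This completes (A).

### Proof of Main Theorem: Part 2

This part is a function space version of the arguments of [2, 4]. By Lemma 3, we have $\|h\|_{\mathcal H}\le C\|h\|$ and $\|h\|\le C\sqrt n$ on the support of $\Pi_n$. Write

$$-nK_n=\xi_n(h)-\tfrac12\|h\|_n^2,\qquad \xi_n(h)=\frac1{\sqrt n}\sum_s\eta_s\cdot h(x_s),\qquad \|h\|_n^2=\frac1n\sum_s|h(x_s)|^2 .$$

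By the central limit theorem in Hilbert space, $\xi_n\to\xi$ in law in $\mathcal H^*$. Given the inputs, $\xi_n$ is Gaussian with covariance of bounded trace. So every moment of $W_n=\|\xi_n\|_{\mathcal H^*}$ is bounded in $n$.

Let $\Delta_n$ be the Kolmogorov distance between $q$ and the empirical distribution of the inputs. Integration by parts gives

$$\big|\|h\|_n^2-\|h\|^2\big|\le C_1\Delta_n\|h\|^2\quad\text{on }\operatorname{supp}\Pi_n.\tag{12}$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, the event $C_1\Delta_n>1/2$ has exponentially small probability. The variables $F_n,G_n,T_n,V_n$ are bounded by a polynomial in $n$ and $\sum_s|\eta_s|$, so this event affects no limit or moment. Outside it,

$$-CW_n\|h\|-\tfrac34\|h\|^2\le-nK_n\le CW_n^2-\tfrac18\|h\|^2 .\tag{13}$$

Put $Z_n=\int e^{-n\beta K_n}d\Pi_n=n^\lambda(\log n)^{1-\ell}e^{-F_n}$. By (A), $\Pi_n\{\|h\|\le1\}$ is bounded below for large $n$. So (11) and (13) bound both $|\log Z_n|$ and $\log\langle e^{\beta\|h\|^2/16}\rangle$ by $C(1+W_n^2)$. Consequently

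$$|\log Z_n|\le C(1+W_n^2),\qquad \langle\|h\|^k\rangle\le C_k(1+W_n)^k\quad(k\ge1).\tag{14}$$

Let $\varphi$ be continuous and of polynomial growth. By (11)–(13), replacing $\|h\|_n$ by $\|h\|$ changes $\int\varphi\,e^{-n\beta K_n}d\Pi_n$ by $o_P(1)$. For any deterministic sequence $\zeta_n\to\zeta$ in $\mathcal H^*$, statement (A) and (11) give

$$\int\varphi\,e^{\beta\zeta_n(h)-\beta\|h\|^2/2}d\Pi_n\to\int\varphi\,e^{\beta\zeta(h)-\beta\|h\|^2/2}d\Pi .$$

The extended continuous mapping theorem now yields the joint convergence of $\xi_n$, $Z_n$ and the posterior. By (14), the posterior mean and second moments converge with them.

Next we treat the errors. At a point $(x,y)$ with $y=f_0(x)+\eta$, the log likelihood ratio is

$$U=\varepsilon\,\eta\cdot h(x)-\tfrac12\varepsilon^2|h(x)|^2,\qquad |U|\le C(1+|\eta|)\min(1,\varepsilon\|h\|).$$

On $[0,1]$, the third derivative of $t\mapsto\log\langle e^{tU}\rangle$ has absolute value at most $8e^{2\sup|U|}\langle|U|^3\rangle$. Put $g=h-\langle h\rangle$. Up to errors $O(\varepsilon^3e^{C|\eta|}\langle\|h\|^3\rangle)$, we obtain

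$$\log\langle e^U\rangle=\langle U\rangle+\tfrac12\operatorname{Var}U,\qquad \operatorname{Var}U=\varepsilon^2\langle(\eta\cdot g(x))^2\rangle .\tag{15}$$

By the law of large numbers for Hilbert–Schmidt operators,

$$\sup_{\|f\|_{\mathcal H}\le1}\Big|\frac1n\sum_s(\eta_s\cdot f(x_s))^2-\|f\|^2\Big|\to0$$

in every $L^k$. Average (15) over a new point, and also sum it over the samples. With errors tending to zero in every $L^k$, we get

$$nG_n=\tfrac12\|\langle h\rangle\|^2,\qquad V_n=\langle\|g\|^2\rangle,\qquad nT_n=\tfrac12\|\langle h\rangle\|^2-\xi_n(\langle h\rangle).$$

This gives the limits in (B), and (14) gives the convergence of all moments.

Finally, take orthonormal coordinates on the finite dimensional space carrying $\Pi$. Then $\bar h=\beta^{-1}\nabla\log Z(\xi)$, and its divergence is $\beta\int\|h-\bar h\|^2dP_\xi$. Gaussian integration by parts gives $E[\xi(\bar h)]=2\nu$. This completes (B).

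### Proof of Main Theorem: Part 3

**Lemma 4** If $M=1$ and $N=p-r\ge10$, the only optimal allocation is $(N,1,\dots,1)$.

**Proof** Put $\tilde\kappa(t)=\kappa_1(t+1)-1$. Both $\kappa_2$ and $\tilde\kappa$ are concave and vanish at $0$. Hence

$$2\lambda(\mathbf m)-2r=\kappa_2(m_0)+\sum_{l\ge1}\tilde\kappa(m_l-1)\ge\frac{m_0}N\kappa_2(N)+\Big(1-\frac{m_0}N\Big)\tilde\kappa(N).$$

It suffices to show $\tilde\kappa(N)>\kappa_2(N)$. The function $\kappa_2$ interpolates the square root linearly between squares, so $\kappa_2(N)\le\sqrt N$. Also $\kappa_1(m)=\frac m{i+1}+\frac i2\ge\sqrt{2m}-\frac12$. Finally, $\sqrt{2N+2}-\frac32>\sqrt N$ for $N\ge10$. Q.E.D.

Under the hypotheses of (C), the sum (8) thus has one term. If $r>0$, then $M=1$, and each true unit contributes a multiple of Lebesgue measure on the span of $e_{l,0},e_{l,1}$. So $\Pi$ is the product of Lebesgue measure on a space $E$ of dimension $d$ and a measure $\pi$ for the coefficient $u\in\mathbb R^M$ of $e_{0,i+1}$.

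If $\delta=0$, then $\pi$ is a point mass at $0$. If $\delta>0$, then $\pi$ is locally finite and homogeneous of degree $\delta$. It is also orthogonally invariant. For $M=1$ this follows from the substitution $z\mapsto-z$ in cluster $0$, which preserves $\sigma_z$ and changes the sign of $v_{i+1}$. For general $M$ it follows from the invariance of $\psi(a,0)$. Hence $\pi$ is a multiple of $|u|^{\delta-M}du$.

Lebesgue measure on $E$ is translation invariant. We may therefore replace $e_{0,i+1}$ by its normalized component orthogonal to the functions $e_{l,j}$ that generate $E$. Then $\xi$ has independent standard normal components $\xi_E\in E$ and $\zeta\in\mathbb R^M$. Put $X=|\xi_E|^2/2$ and $S=|\zeta|^2/2$.

By homogeneity, $Z(0)=C_\psi\beta^{-\lambda}$. Integration over $E$ contributes $e^{\beta X}$ to $Z(\xi)/Z(0)$. For the integration over $u$, the mean of $e^{\beta\zeta\cdot u}$ on the sphere $|u|=t$ is

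$$\sum_{k\ge0}\frac{(\beta^2|\zeta|^2t^2/4)^k}{(M/2)_k\,k!}.$$

Under the normalized weight $t^{\delta-1}e^{-\beta t^2/2}dt$, the mean of $t^{2k}$ is $(2/\beta)^k(\delta/2)_k$. So this integration contributes $\Phi(\beta S)$, which proves the formula for $Z(\xi)$. Differentiation gives

$$\bar h=\big(\xi_E,\ L(\beta S)\,\zeta\big),$$

and the formulas for $G_n$, $T_n$ and $\nu$ follow from (B).

For $\delta=0$ we have $\Phi=1$ and $L=0$. For $\delta>0$, the function $\Phi$ is the moment generating function of the beta distribution with parameters $\delta/2$ and $(M-\delta)/2$. So $L$ increases strictly from $\delta/M$ to $1$. Since $E[S]=M/2$, the assertion about the dependence on $\beta$ follows.

Kummer's equation for $\Phi$ reads

$$sL^2+sL'+(M/2-s)L=\delta/2 .$$

Integration by parts against the density of $S$ gives $E[SL(S)^2]=\delta/2$. This agrees with the known limit $nE[G_n]\to\lambda$ at $\beta=1$. By the Cauchy–Schwarz inequality, at $\beta=1$,

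$$\nu-\lambda<\frac{\sqrt{M\delta}-\delta}2\le\frac M8 .$$

This proves (C).

For (D), take $\varphi=e^{-\|h\|^2/2}$ in (8). Integration over $u$ gives

$$(2\pi)^{Mi/2}(\gamma_1\cdots\gamma_i)^{-M}e^{-\gamma_{i+1}^2|v_{i+1}|^2/2},$$

where the exponential is absent if $\delta=0$. In that case $c=|\Lambda|/2$. If $\delta>0$, use polar coordinates, the relation $\sigma_{tz}=t^{-Mi^2}\sigma_z$, and

$$\int_0^\infty t^{p-Mi^2-1}e^{-y^2t^{4i+2}/2}\,dt=\frac{2^{\delta/2}\,\Gamma(\delta/2)}{(4i+2)\,y^{\delta}}\qquad(y>0).$$

This proves (D) and completes the proof of the Main Theorem. Q.E.D.

**Remark** Outside the range of (C), the singular fluctuation can depend on the values of a positive prior, although $\lambda$ and $\ell$ do not. Take $M=r=1$, $p=2$ and $\beta=1$. The optimal allocation is $(0,2)$, and $\lambda=5/4$.

On the set $v_0=v_1=0$ we have $v_2=a^*a_1z_1^2/a_2$. So (8) is the product of Lebesgue measure on a plane and the measure with density $c_\pm|u|^{-1/2}$ on $\pm u>0$, where

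$$c_\pm\propto\int_{\pm a^*a_1a_2>0}\frac{\psi(a_1,a_2,b^*,b^*)}{|a_1a_2|^{1/2}}\,da_1,\qquad a_2=a^*-a_1 .$$

The number $\vartheta=(c_+-c_-)/(c_++c_-)$ takes every value in $(-1,1)$ as $\psi$ varies. Let $\varrho(\zeta)$ be the ratio of the integrals of $\sinh\zeta u$ and $\cosh\zeta u$ against $u^{-1/2}e^{-u^2/2}du$ on $(0,\infty)$. Gaussian integration by parts and the symmetry $\zeta\mapsto-\zeta$ give

$$\nu(\vartheta)-\nu(0)=\tfrac14E\big[(\zeta^2-1)\log(1-\vartheta^2\varrho(\zeta)^2)\big],\qquad\zeta\sim N(0,1).$$

The ratio $(1+\varrho)/(1-\varrho)$ is strictly increasing and $\varrho$ is odd, so $\varrho^2$ increases strictly with $|\zeta|$. For $\vartheta\ne0$ the expectation is thus the covariance of a strictly increasing and a strictly decreasing function of $|\zeta|$. Hence $\nu(\vartheta)<\nu(0)$.

## 5 Conclusion

We have determined the limit posterior of the three layered tanh network with one input unit, for all numbers of hidden and output units and all realizable true functions. It gives the average stochastic complexity up to $o(1)$, the limit laws of the generalization and training errors, and the singular fluctuation at every temperature.

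The result also explains formula (1). In $2\lambda=i+\delta$, the integer $i$ counts Taylor coefficients that are estimated as in a regular model. The fraction $\delta$ is the exponent of the prior $|u|^{\delta-1}du$ that the network induces on the next coefficient. At a perfect square this last coefficient disappears, and the logarithmic scale of the input weights ranges over an interval, which produces the double pole.

We have not obtained rates of convergence. Networks with several inputs or with biases would require a substitute for Lemma 2, whose proof uses polynomials in one variable.
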